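# A SHORT CONVERGENCE PROOF FOR THE INERTIA-CONTROLLING MODIFIED CONJUGATE-GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Zhou, Griffin, and Akrotirianakis for their modified conjugate-gradient line-search method. The theorem states that, in exact arithmetic, the gradient norms have limit inferior zero if the objective is continuously differentiable and both the initial level set and the model Hessians are bounded. The proof estimates the slope of the search direction in place of its model value, and it needs only one lemma. The same lemma gives their local convergence theorem at a minimizer with positive definite Hessian, for twice continuously differentiable objectives and exact Hessians. An example shows that the limit inferior in the global theorem cannot be replaced by a limit.

**Key words.** unconstrained optimization, modified conjugate gradients, line search, global convergence

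**AMS subject classifications.** 90C30, 90C26, 65K05

## 1. Introduction.

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and need not be convex. At an iterate $x_k$ with gradient $g_k$, a Newton-type method predicts the change in $f$ by

$$m_k(s)=g_k^Ts+\tfrac12 s^TH_ks, \tag{1.2}$$

where the symmetric matrix $H_k$ is the Hessian or a substitute for it. If $H_k$ is not positive definite, the conjugate-gradient (CG) method [8] may break down on the system $H_ks=-g_k$. O'Leary [11], Nash [9], and Arioli et al. [2] avoid this by correcting the matrix along the Lanczos vectors as they are generated. A recent development of Nash's scheme, in which the corrections are kept bounded, is given in [1].

Zhou, Griffin, and Akrotirianakis [15] allow unbounded corrections. They require the curvature along each CG direction to be at least $\lambda_k\|g_k\|$, and they update $1/\lambda_k$ like a trust-region radius. Their main result [15, Theorem 3.7] is that $\liminf\|g_k\|=0$ when the matrices $H_k$ and the initial level set are bounded. General trust-region frameworks such as [12] do not give this directly, because they assume a Cauchy decrease and leave the iterate unchanged when the full step fails.

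The proof in [15] imports the properties of modified CG from [2] and then passes through five intermediate results. These show that the inner iterates minimize a modified model over subspaces, that the unmodified model also decreases at every inner step, that the direction is bounded, that it achieves a Cauchy decrease, that it is a descent direction, and that the line search ends. Bounded and unbounded $\{\lambda_k\}$ are then treated by separate subsequence arguments. This is the only earlier proof we have been able to examine. We did not have the full text of the later article [14], so all comparisons and statement numbers refer to [15].

Our proof uses one lemma, proved from the recurrences, followed by one paragraph about the outer iteration. It needs no subspace minimization, no comparison of two models along the inner iterates, no evaluation of the model at a Cauchy point, and no subsequences. The same lemma gives the local theorem [15, Theorem 3.12] for $f\in C^2$, without the four additional lemmas or the Lipschitz condition on the Hessian used there. One of those four, [15, Lemma 3.8], asserts that $\|g_k\|\to0$ when the gradient is also Lipschitz continuous. Its proof is omitted in [15], and we show that the assertion is false.

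Several of our ingredients are known. The CG identities are due to Hestenes and Stiefel [8], and their persistence under corrections along residuals is in [2]. Estimating a direction term by term in the conjugate basis is familiar from truncated Newton methods [6, 7]. The bound $\|s_k\|\le n/\lambda_k$ is [15, Theorem 3.3], and we obtain it from essentially the same estimate. The principle that a small radius forces acceptance is standard [4, 10]. The local proof uses the capture argument of [3] and the inexact Newton estimate of [5]. Our contribution is the shorter route through these ideas, together with the counterexample. No result from these sources is assumed in the proofs.

Sections 1.1 and 1.2 fix notation and explain the idea. Section 2 states the algorithm, Section 3 proves the two convergence theorems, and Section 4 concludes. The counterexample is in the Appendix, and the convergence proofs do not depend on it.

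### 1.1. Notation.

Norms are Euclidean unless marked otherwise, and arithmetic is exact. The index $k$ counts outer iterations and is omitted within a single call of the inner algorithm. The error of the model and the ratio of actual to predicted reduction are

$$R_k(s)=f(x_k+s)-f(x_k)-m_k(s),\qquad \rho_k(s)=\frac{f(x_k+s)-f(x_k)}{m_k(s)}=1+\frac{R_k(s)}{m_k(s)}. \tag{1.3}$$

The downhill slope of the search direction $s_k$ is $D_k=-g_k^Ts_k$.

### 1.2. Motivating the use of the slope.

The model value is awkward to follow through the inner iteration, because $m$ is built from $H$ while CG works with a matrix that keeps changing. The slope $D$ is linear in $s$ and involves no matrix. Every CG step adds a positive amount to it, so the first step already gives a lower bound. The corrections need to be considered only once, at the end. The final matrix $\hat H\succeq H$ satisfies $s^T\hat Hs=D$, and hence $s^THs\le D$. This inequality controls the model on the whole segment from $0$ to $s$. Near a minimizer with positive definite Hessian, it also controls the length of $s$.

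## 2. Algorithm.

The method of [15] consists of the following outer and inner iterations.

**Algorithm 1** (line search). Choose $x_0$, $\lambda_0>0$, and tolerances $\eta_k\in[0,1)$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Obtain $s_k$ and isMod from Algorithm 2 with input $(H_k,g_k,\lambda_k,\eta_k)$.
2. Let $\gamma_k$ be the first of $1,\frac12,\frac14,\dots$ with $\rho_k(\gamma_ks_k)\ge\frac14$. Set $x_{k+1}=x_k+\gamma_ks_k$.
3. If $\gamma_k<1$, set $\lambda_{k+1}=2\lambda_k$. If $\gamma_k=1$, $\rho_k(s_k)>\frac34$, and $\mathrm{isMod}=1$, set $\lambda_{k+1}=\lambda_k/2$. Otherwise set $\lambda_{k+1}=\lambda_k$.

**Algorithm 2** (inertia-controlling modified CG). Given $(H,g,\lambda,\eta)$, set $\sigma=\lambda\|g\|$, $r_0=p_0=-g$, $\hat H_{-1}=H$, and $\mathrm{isMod}=0$. For $i=0,1,\dots$, while $\|r_i\|>\eta\|g\|$:

1. If $p_i^T\hat H_{i-1}p_i>\sigma\|p_i\|^2$, set $\delta_i=0$. Otherwise set $\mathrm{isMod}=1$ and choose
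$$\delta_i\ge\frac{\sigma\|p_i\|^2-p_i^T\hat H_{i-1}p_i}{\|r_i\|^4},\qquad\text{with equality if } i=0.$$
2. Set $\hat H_i=\hat H_{i-1}+\delta_ir_ir_i^T$ and
$$\alpha_i=\frac{\|r_i\|^2}{p_i^T\hat H_ip_i},\qquad r_{i+1}=r_i-\alpha_i\hat H_ip_i,\qquad p_{i+1}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}\,p_i.$$

Return isMod and $s=\sum_{i<N}\alpha_ip_i$, where $N$ is the number of completed passes.

We have corrected misprints in the listing of [15]. The recurrences are written as the standard CG recurrences with one sign convention. The denominator in Step 1 is $\|r_i\|^4$, as required by [15, (3.6)] and as in the appendix of that paper. The condition $\eta_k<1$, implicit in [15], ensures that at least one pass is made.

When the test in Step 1 fails with $i>0$, we also allow the loop to be left at once with $\mathrm{isMod}=1$. This covers the choice $\delta_i=\infty$ and the limited-storage variant in [15].

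The theorems below concern infinite runs, since a finite run ends at a stationary point.

## 3. Convergence results.

The following lemma contains everything we need about the inner iteration.

**LEMMA 3.1.** *Let $H$ be symmetric, $g\neq0$, $\lambda>0$, and $0\le\eta<1$. Then Algorithm 2 is well defined and stops with $1\le N\le n$. Its output $s$ and the slope $D=-g^Ts$ satisfy*

$$\text{(a)}\ \ \|s\|\le\frac n\lambda,\qquad \text{(b)}\ \ D\ge\frac{\|g\|^2}{\|H\|+\lambda\|g\|},\qquad \text{(c)}\ \ s^THs\le D.$$

*Proof.* We show by induction that the residuals are mutually orthogonal. Suppose that pass $i$ is carried out and that the nonzero vectors $r_0,\dots,r_i$ are orthogonal. The recurrence for the directions unrolls to $p_j=\|r_j\|^2\sum_{l\le j}r_l/\|r_l\|^2$. Hence, for $j,l\le i$,

$$r_l^Tp_j=\begin{cases}\|r_j\|^2,& l\le j,\\ 0,& l>j.\end{cases} \tag{3.1}$$

In particular $r_i^Tp_i=\|r_i\|^2>0$, so Step 1 gives $p_i^T\hat H_ip_i\ge\sigma\|p_i\|^2>0$, and $\alpha_i>0$. By (3.1), corrections made after pass $j$ annihilate $p_j$. Therefore

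$$\alpha_j\hat H_ip_j=\alpha_j\hat H_jp_j=r_j-r_{j+1}\qquad(j\le i). \tag{3.2}$$

For $j<i$, multiplying (3.2) by $p_i^T$ and using (3.1) gives $p_i^T\hat H_ip_j=0$. Thus $r_{i+1}=r_i-\alpha_i\hat H_ip_i$ is orthogonal to $p_j$ for $j<i$. It is orthogonal to $p_i$ by the choice of $\alpha_i$. Since $p_0,\dots,p_i$ and $r_0,\dots,r_i$ have the same span, the induction is complete, and $N\le n$. Also $N\ge1$ because $\eta<1$.

Taking $l=0$ in (3.1) gives

$$-g^Tp_i=\|r_i\|^2=\alpha_i\,p_i^T\hat H_ip_i\ge\alpha_i\lambda\|g\|\,\|p_i\|^2 .$$

By the Cauchy–Schwarz inequality $\|\alpha_ip_i\|\le1/\lambda$, which proves (a). Moreover $D=\sum_{i<N}\alpha_i\|r_i\|^2\ge\alpha_0\|g\|^2$. This proves (b), since $1/\alpha_0=\max\{g^THg/\|g\|^2,\ \lambda\|g\|\}$.

Finally, summing (3.2) over $j$ with $i=N-1$ gives

$$\hat H_{N-1}s=-g-r_N. \tag{3.3}$$

As $r_N^Ts=0$ and every $\delta_i\ge0$, we obtain $s^THs\le s^T\hat H_{N-1}s=D$. ∎

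By (b) and (c), $m_k(\gamma s_k)\le-\gamma D_k/2<0$ for $0<\gamma\le1$. Hence (1.3) gives

$$|\rho_k(\gamma s_k)-1|\le\frac{2|R_k(\gamma s_k)|}{\gamma D_k}. \tag{3.4}$$

The right side tends to zero with $\gamma$ because $f$ is differentiable. So the line search ends, and the accepted step satisfies

$$f(x_k)-f(x_{k+1})\ge\gamma_kD_k/8>0. \tag{3.5}$$

We can now prove the main theorem, [15, Theorem 3.7].

**THEOREM 3.2.** *Let $f$ be continuously differentiable, let $\{x: f(x)<f(x_0)\}$ be bounded, and let the symmetric matrices $H_k$ satisfy $\|H_k\|\le\beta$. Then every infinite run of Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose not. Since no $g_k$ is zero, there is an $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Lemma 3.1(b) then gives

$$D_k\ge\frac{\epsilon^2}{\beta+\epsilon\lambda_k}. \tag{3.6}$$

The iterates are bounded by (3.5), and $\nabla f$ is uniformly continuous on bounded sets. Therefore

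$$\omega(t)=\tfrac12\beta t+\sup_{k,\ \|y\|\le t}\|\nabla f(x_k+y)-g_k\|$$

decreases to $0$ as $t\downarrow0$. The mean value theorem gives $|R_k(s)|\le\omega(\|s\|)\|s\|$. By (3.4), (3.6), and Lemma 3.1(a),

$$|\rho_k(s_k)-1|\le\frac{2n}{\epsilon^2}\Big(\epsilon+\frac{\beta}{\lambda_k}\Big)\,\omega\Big(\frac n{\lambda_k}\Big).$$

So there is a $\Lambda$ such that $\gamma_k=1$ whenever $\lambda_k\ge\Lambda$, and the update rule yields $\lambda_k\le\max\{\lambda_0,2\Lambda\}$ for all $k$. By (3.6), $D_k$ is bounded away from zero. Since $f(x_k)$ is decreasing and bounded below, (3.5) forces $\gamma_k\to0$. But then $\lambda_k$ is doubled at every sufficiently late iteration, which contradicts its boundedness. ∎

In particular, under these hypotheses a stopping test $\|g_k\|\le\epsilon$ with $\epsilon>0$ is met after finitely many iterations.

We turn to the local theorem, [15, Theorem 3.12]. Its proof does not use Theorem 3.2.

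**THEOREM 3.3.** *Let $f$ be twice continuously differentiable and let $H_k=\nabla^2f(x_k)$. Suppose that an infinite run of Algorithm 1 has an accumulation point $x^\ast$ with $\nabla f(x^\ast)=0$ and $H^\ast=\nabla^2f(x^\ast)\succ0$. Then:*

1. *$x_k\to x^\ast$ and $\rho_k(s_k)\to1$.*
2. *For all large $k$, the unit step is accepted, every curvature test in Algorithm 2 is passed, and $\lambda_k$ is constant.*
3. *The convergence is at least Q-linear in the norm $\|e\|_\ast=(e^TH^\ast e)^{1/2}$. If $\eta_k\to0$, it is Q-superlinear in every norm.*

*Proof.* Write $e_k=x_k-x^\ast$ and $\phi_k=f(x_k)-f(x^\ast)$. By (3.5) and the choice of $x^\ast$, we have $\phi_k\downarrow0$. Choose $\Delta,\mu,M>0$ with $\mu I\preceq\nabla^2f(x)\preceq MI$ for $\|x-x^\ast\|\le\Delta$. Whenever $\|e_k\|\le\Delta$, Taylor's theorem gives

$$\mu\|e_k\|\le\|g_k\|\le M\|e_k\|,\qquad \mu\|e_k\|^2\le2\phi_k\le M\|e_k\|^2, \tag{3.7}$$

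and Lemma 3.1(c) gives

$$\mu\|s_k\|^2\le D_k\le\|g_k\|\|s_k\|,\qquad\text{so that}\qquad\|s_k\|\le(M/\mu)\|e_k\|. \tag{3.8}$$

Put $\theta=\Delta/(1+M/\mu)$, and take $k$ with $\|e_k\|\le\theta$ and $2\phi_k\le\mu\theta^2$. By (3.8), $\|e_{k+1}\|\le\Delta$. Since $\phi_{k+1}<\phi_k$, (3.7) improves this to $\|e_{k+1}\|\le\theta$. By induction, (3.7) and (3.8) hold from this index on. Hence $e_k$, $g_k$, and $s_k$ tend to zero.

Continuity of the Hessian now gives $R_k(s_k)=o(\|s_k\|^2)$, so $\rho_k(s_k)\to1$ by (3.4) and (3.8). Eventually, therefore, $\gamma_k=1$ and $\lambda_k$ does not increase. It follows that $\lambda_k\|g_k\|<\mu$ for large $k$. Since $H_k\succeq\mu I$, every curvature test is then passed, $\mathrm{isMod}=0$, and $\lambda_k$ stays constant. This proves the first two assertions.

For such $k$, (3.5), Lemma 3.1(b), and (3.7) give

$$\phi_k-\phi_{k+1}\ge\frac{\|g_k\|^2}{16M}\ge\frac{\mu^2}{8M^2}\,\phi_k .$$

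As $2\phi_k=(1+o(1))\|e_k\|_\ast^2$, the convergence is Q-linear in $\|\cdot\|_\ast$. Finally, the inner loop now makes no correction and stops on its residual test, so (3.3) gives $\|g_k+H_ks_k\|\le\eta_k\|g_k\|$. Hence

$$\mu\|e_{k+1}\|\le\|g_{k+1}\|\le\|g_k+H_ks_k\|+o(\|s_k\|)\le(M\eta_k+o(1))\|e_k\|,$$

which is superlinear convergence when $\eta_k\to0$. ∎

## 4. Conclusions and Future Work.

Global convergence of Algorithm 1 rests on the three inequalities of Lemma 3.1, and Theorem 3.2 holds for any inner solver that supplies them. The size of the matrix corrections never has to be estimated.

The analogy with trust-region methods stops short of $\|g_k\|\to0$. The classical proof of that property uses a decrease in $f$ proportional to the distance moved while the gradient is large. When $\lambda_k$ and $\eta_k$ are very small, a backtracked step can travel far along a direction almost orthogonal to the gradient, and this proportionality is lost. The example below uses tolerances $\eta_k$ that decay exponentially. We have not determined which slower rates of decay exclude this behavior.

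## 5. Appendix.

We show that the conclusion of Theorem 3.2 cannot be strengthened to $\|g_k\|\to0$, even under the hypotheses of [15, Lemma 3.8]. A cycle of period three also appears in Yuan's example [13] for trust-region methods that accept any decrease. The mechanism here is different, since every accepted step has ratio above $3/4$.

**THEOREM 5.1.** *There exist $f\in C^\infty(\mathbb R^2)$ with bounded derivatives of every order, a starting point with bounded level set, an initial value of $\lambda$, and tolerances $\eta_k\in(0,\frac14)$ with $\eta_k\to0$, for which Algorithm 1, with exact Hessians and the least admissible $\delta_i$, has $\limsup\|g_k\|\ge1$.*

*Proof.* We prescribe a run and then construct $f$ to produce it. Number the iterations from $K$, a sufficiently large multiple of $3$. The constants in the $O(\cdot)$ terms do not depend on $K$. Call $k$ *steep* if $3\mid k$ and *flat* otherwise.

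*The run.* Let $d_k=2^{-\lfloor k/9\rfloor}$ and $v_k=\sum_{j\ge k}d_j=O(d_k)$. Set $x_k=(u_k,v_k)$ and $\lambda_K=2^{-K/3}$, with the remaining data as follows.

| | $u_k$ | $\gamma_k$ | $\ell_k$ | $\tau_k$ | $\lambda_{k+1}$ |
|---|---|---|---|---|---|
| steep $k$ | $1+1/k$ | $d_k$ | $1$ | $1$ | $2\lambda_k$ |
| flat $k$ | $1/k$ | $1$ | $d_k$ | $d_k^2$ | $\lambda_k/2$ |

Then $\gamma_k\ell_k=d_k$ and $\lambda_k=O(2^{-k/3})=O(d_k^3)$. Define $a_k$ by

$$\gamma_k\Big(\ell_ka_k+\frac{a_k}{\lambda_k\sqrt{1+a_k^2}}\Big)=u_k-u_{k+1}. \tag{5.1}$$

As a function of $a_k$, the left side is an odd increasing bijection of $\mathbb R$. The right side is nonzero and at most $2$ in absolute value. Hence $a_k\ne0$ and $|a_k|/\sqrt{1+a_k^2}\le2\lambda_k/\gamma_k$, so $a_k=O(d_k^2)$. Put $\eta_k=|a_k|/2$.

*The function.* Let

$$q_k(u,v)=v_k+\tau_k\Big[a_k(u-u_k)+(v-v_k)+\frac{1+a_k^2}{2\ell_k}(v-v_k)^2\Big].$$

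Fix a smooth function $F$ that equals $0$ near $(0,0)$, equals $v+v^2/2$ near $(1,0)$, and equals $1$ outside the discs of radius $1/4$ about these two points. Fix a smooth function $\psi$ supported in the unit disc and equal to $1$ near the origin. Define

$$f(x)=F(x)+\sum_{k\ge K}\psi\big(k^3(x-x_k)\big)\,\big(q_k(x)-F(x)\big).$$

For large $K$, the discs $\|x-x_k\|\le k^{-3}$ are disjoint, and on the $k$th disc $q_k-F$ is a quadratic with coefficients $O(d_k)$. For each $j$, the derivatives of order $j$ of the $k$th term are therefore $O(k^{3j}d_k)$, which is summable in $k$. Thus $f$ is smooth, equals $q_k$ near $x_k$, and equals $1$ outside the two discs of radius $1/4$. Its derivatives of every order are bounded. The initial level set is bounded because $f(x_K)=v_K<1$.

*The inner iteration.* At $x_k$, omitting the index, we have

$$g=\tau(a,1),\qquad H=\tau\,\mathrm{diag}\big(0,(1+a^2)/\ell\big),\qquad \sigma=\lambda\tau\sqrt{1+a^2}.$$

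Since $g^THg/\|g\|^2=\tau/\ell>\sigma$, the first pass makes no correction. It gives

$$\alpha_0p_0=-\ell(a,1),\qquad r_1=\tau(-a,a^2),\qquad p_1=-\tau a(1+a^2)\,(1,0).$$

As $\|r_1\|=|a|\|g\|>\eta\|g\|$, there is a second pass, which is the last because $n=2$. Now $p_1^THp_1=0$, so $\mathrm{isMod}=1$ and $p_1^T\hat H_1p_1=\sigma\|p_1\|^2$. Hence

$$\alpha_1p_1=-\frac{a}{\lambda\sqrt{1+a^2}}\,(1,0).$$

By (5.1), $x_k+\gamma_ks_k=x_{k+1}$ for the prescribed $\gamma_k$.

*The outer iteration.* The actual reduction from $x_k$ to $x_{k+1}$ is $d_k$. The predicted reduction is positive by Lemma 3.1 and equals

$$\tau_k\Big[a_k(u_k-u_{k+1})+d_k-\frac{(1+a_k^2)d_k^2}{2\ell_k}\Big].$$

This is $d_k+O(d_k^2)$ for steep $k$ and $O(d_k^3)$ for flat $k$. In both cases $\rho_k(\gamma_ks_k)>3/4$ when $K$ is large.

For flat $k$, the unit step is therefore accepted and $\lambda_k$ is halved. For steep $k$, the number $\gamma_k<1$ is a power of $1/2$, and the earlier trial points have the form $x_k+2^j(x_{k+1}-x_k)$ with $j\ge1$. Their first coordinates are at most $-1+1/k<-1/4$. At these points $f=1>f(x_k)$, so they are rejected. The line search then accepts $\gamma_k$, and $\lambda_k$ is doubled.

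Algorithm 1 thus follows the prescribed run, and $\|g_k\|=\sqrt{1+a_k^2}\ge1$ for every steep $k$. ∎
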